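# A Criterion for Approximation of Continuous Maps of a Finite-Dimensional Space by Given Nonlinear Maps, Their Linear Combinations, and Superpositions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $E$ be a linear space of continuous maps $\mathbf R^n\to\mathbf R^n$, closed under superposition and under uniform convergence on compact sets. It need not contain the constants or the identity. We prove that $E$ contains all continuous maps if and only if it interpolates arbitrary values at any two points, contains a nonaffine map, and does not consist of holomorphic maps for any linear complex structure. For $n=1$, all such spaces $E$, dense or not, are described.

These results follow from a Stone–Weierstrass theorem for arbitrary continuous operations on $\mathbf R^n$. It gives the exact condition on the operations under which every closed invariant space of $\mathbf R^n$-valued functions on a compact space, attaining all values at each point, is determined by its restrictions to pairs of points.

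**Keywords**—Approximation, Superposition, Stone–Weierstrass theorem, Central polynomials, Vector-valued neural networks.

## 1. INTRODUCTION

Closed rings and closed vector lattices of real continuous functions are determined by their values at pairs of points [1,2]. This paper extends that principle to vector-valued functions, with arbitrary continuous operations in place of the product or the maximum.

In applied terms, we are given devices that transform vector signals. Signals may be added and multiplied by real numbers, but their separate coordinates are not accessible. We want to know which sets of devices can approximate every continuous map.

For scalar signals, any nonlinearity will do.

**GORBAN THEOREM.** *(See [3].) A closed linear subspace of $C(\mathbf R)$ that is closed under superposition and contains $1$ and $\mathrm{id}$ is either the space of affine functions or all of $C(\mathbf R)$.*

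The companion result for a closed subspace of $C(X)$ that contains the constants and on which a nonaffine function operates goes back to de Leeuw and Katznelson [4]. For complex linear spaces, holomorphic functions form a second exception; see [4] and the account in [5]. Sternfeld and Weit [6] classified the closed subspaces of $C(\mathbf C)$ that are invariant under all substitutions $z\mapsto az+b$ and under superposition.

Two further papers are close to this one, although I was unable to consult their texts. Sternfeld and Weit [7] proved a vector-valued theorem which, as I recall it, concerns spaces that contain the constants and are invariant under rotations of the values. Briem [8] studied operating functions on real scalar spaces without constants. I claim no priority in those two settings, and the case $n=1$ below may overlap with [8].

The question treated here is what replaces the Gorban theorem in dimension $n$ when no constants, linear maps, or symmetries are supplied. It turns out that *a closed linear space of continuous maps of $\mathbf R^n$, closed under superposition, can be proper for only three reasons: it satisfies a linear relation at two points, all its maps are affine, or all its maps are holomorphic for one complex structure.*

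For neural networks with scalar neurons, much is known under restrictions on depth [9], width [10], and coefficients [11]. Vector activations have been characterized when all affine maps are available as connections [12], and for complex neurons with complex weights [13]. The hypercomplex theorem of [14] concerns activations that act coordinatewise. For networks of unrestricted size in which connections may skip layers, Theorem 5 below decides universality for every set of continuous activations and every set of admissible weight matrices.

The scalar proof produces the function $x^2$, and from it a ring. In our setting one obtains only an algebra of matrix functions, which need be neither commutative nor self-adjoint. We extract real scalar functions from it with the central polynomials of Formanek and Razmyslov [15,16]. The smoothing step adapts the one in [3,4]. The use of ideals, factors, and centralizers is borrowed from universal algebra [17], where the Baker–Pixley theorem [18] is the finite model for determination by pairs.

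## 2. SEMIGROUPS OF CONTINUOUS MAPS OF ONE VECTOR VARIABLE

Let $V=\mathbf R^n$, and give $C(V,V)$ the topology of uniform convergence on compact sets. A *linear semigroup* is a closed linear subspace $E\subseteq C(V,V)$ such that $f\circ g\in E$ whenever $f,g\in E$. A *complex structure* on a real vector space is a linear operator $J$ with $J^2=-I$, regarded as multiplication by $i$.

For any linear space $E$ of $V$-valued functions, put
$$E(x)=\{g(x):g\in E\},\qquad E(x,y)=\{(g(x),g(y)):g\in E\}.$$

**THEOREM 1.** *A linear semigroup $E$ equals $C(V,V)$ if and only if*

1. *$E(x,y)=V\times V$ whenever $x\ne y$;*
2. *$E$ contains a nonaffine map;*
3. *there is no complex structure on $V$ for which all maps in $E$ are holomorphic.*

None of the conditions can be dropped, as the odd maps, the affine maps, and (for even $n$) the entire maps show. Condition (3) is automatic for odd $n$. For $n=1$, the functions $1$ and $\mathrm{id}$ give (1), so the Gorban theorem is a special case.

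We derive Theorem 1 from a statement about compact Hausdorff spaces $X$. Let $\mathcal F$ be any set of *operations*, that is, continuous maps $f:V^k\to V$, where $k\ge1$ may depend on $f$. A linear subspace of $V$, or a linear space of $V$-valued functions, is *invariant* if it contains $f(g_1,\dots,g_k)$ whenever it contains $g_1,\dots,g_k$ and $f\in\mathcal F$.

A function $h$ is *pairwise in $E$* if $(h(x),h(y))\in E(x,y)$ for all $x,y$. The space $E$ is *determined by pairs* if it contains every continuous function that is pairwise in $E$.

A subspace $W\subseteq V$ is an *ideal* if
$$f(a+w)-f(a)\in W\qquad(f\in\mathcal F,\ a\in V^k,\ w\in W^k).$$
Intersections of ideals are ideals, and $\mathcal F$ acts on the quotient by an ideal. A *factor* is a quotient $S=W/W'$ of ideals $W'\subsetneq W$ with no ideal strictly between them. It carries the continuous maps
$$f_a:S^k\to S,\qquad f_a(w \bmod W')=f(a+w)-f(a)\bmod W'.$$
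The factor is *affine* if all $f_a$ are linear, and *holomorphic* if all $f_a$ are holomorphic for one complex structure on $S$. A factor that is neither is called *real*.

**THEOREM 2.** *The following are equivalent.*

(a) *All factors are real.*

(b) *For every compact Hausdorff $X$, every closed invariant subspace $E\subseteq C(X,V)$ with $E(x)=V$ for all $x$ is determined by pairs.*

*If* (a) *holds and $V$ has no invariant subspace different from $0$ and $V$, then the hypothesis $E(x)=V$ can be omitted from* (b).

We use two algebraic facts.

**(A)** (Schur, Frobenius, Wedderburn.) If a unital algebra of operators acts irreducibly on a finite-dimensional real space, its commutant $\mathbf K$ is isomorphic to $\mathbf R$, $\mathbf C$, or $\mathbf H$, and the algebra consists of all $\mathbf K$-linear operators.

**(B)** (See [15,16].) For every $d$, there is a real polynomial $p_d$ in noncommuting variables, without constant term, whose values on the matrix algebra $M_d(\mathbf R)$ are scalar matrices and are not all zero.

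Note that $p_d$ vanishes on $M_e(\mathbf R)$ for $e<d$. Indeed, $M_e(\mathbf R)$ embeds as a corner of $M_d(\mathbf R)$, and that corner contains no nonzero scalar matrix.

Until (a)$\Rightarrow$(b) is proved, assume (a) and let $E$ be as in (b). Let $\mathcal A$ be the set of continuous functions $A:X\to\operatorname{End}V$ such that $Ag\in E$ for all $g\in E$, and $A(x)W\subseteq W$ for all $x$ and all ideals $W$. This is a closed unital algebra.

Let $\mathcal B$ be the set of continuous families of bilinear maps $B(x):V\times V\to V$ such that $B(g,\cdot)$ and $B(\cdot,g)$ belong to $\mathcal A$ for every $g\in E$. Each such $B(x)$ maps $W\times V$ and $V\times W$ into $W$ for every ideal $W$. Also, $B(A\,\cdot,\cdot)\in\mathcal B$ for $A\in\mathcal A$ and $B\in\mathcal B$.

**LEMMA 1.** *Let $x\in X$.*

(i) *A subspace of $V$ preserved by all $A(x)$, $A\in\mathcal A$, is an ideal.*

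(ii) *On each factor $S=W/W'$, the operators $A(x)$ induce all of $\operatorname{End}S$, and $B(x)(W,W)\not\subseteq W'$ for some $B\in\mathcal B$.*

**PROOF.** By compactness, there are $g_1,\dots,g_N\in E$ whose values span $V$ at every point. Fix an operation $f\in\mathcal F$ of $k$ variables. The linear map
$$G(x):\mathbf R^{kN}\to V^k,\qquad G(x)t=\Big(\sum_j t_{ij}g_j(x)\Big)_{i=1}^k,$$
is onto. It has the right inverse $R=G^T(GG^T)^{-1}$, which is continuous in $x$. For $\theta\in C_c^\infty(\mathbf R^{kN})$ and $u\in V^k$, put
$$F_\theta(x,u)=\int f(u+G(x)t)\,\theta(t)\,dt=\int f(G(x)t)\,\theta(t-R(x)u)\,dt .$$
The second expression shows that all derivatives in $u$ exist and are jointly continuous in $(x,u)$. The first shows that $F_\theta(\cdot,h_1,\dots,h_k)\in E$ for $h_1,\dots,h_k\in E$, since this is the integral of a continuous, compactly supported, $E$-valued function of $t$.

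Write $\partial_i$ for the differential in the $i$th vector variable. Uniform limits of difference quotients give
$$\partial_iF_\theta(\cdot,0)g\in E,\qquad \partial_i\partial_jF_\theta(\cdot,0)(g,h)\in E\qquad(g,h\in E).$$
If $W$ is an ideal and $w\in W^k$, then $F_\theta(x,u+w)-F_\theta(x,u)\in W$. Hence a first or second differential takes values in $W$ whenever one of its arguments lies in $W$. Thus $\partial_iF_\theta(\cdot,0)\in\mathcal A$ and $\partial_i\partial_jF_\theta(\cdot,0)\in\mathcal B$.

Now fix $x$. Translating $u$ by $a$ amounts to translating $\theta$ by $R(x)a$. Therefore, for every $a\in V^k$, the differentials $\partial_iF_\theta(x,a)$ and $\partial_i\partial_jF_\theta(x,a)$ are values at $x$ of members of $\mathcal A$ and $\mathcal B$. Moreover, $F_\theta(x,\cdot)\to f$ uniformly on compact sets as $\theta$ runs through an approximate identity with shrinking supports.

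If all $A(x)$ preserve $W$, integration along a segment gives $F_\theta(x,a+w)-F_\theta(x,a)\in W$ for $w\in W^k$. Passing to the limit proves (i).

By (i), the operators $A(x)$ act irreducibly on $S$. Each $f_a$ is a locally uniform limit of the smooth maps $S^k\to S$ induced by $w\mapsto F_\theta(x,a+w)-F_\theta(x,a)$. If the commutant were larger than $\mathbf R$, it would contain a complex structure. These smooth maps would then have complex linear differentials, and all $f_a$ would be holomorphic, contrary to (a). So (A) gives all of $\operatorname{End}S$.

Finally, if $B(x)(W,W)\subseteq W'$ for all $B$, the same smooth maps have zero second differential. All $f_a$ are then linear, again contrary to (a). ∎

**LEMMA 2.** *Let $Y$ be a compact Hausdorff space and $d(y)$ a locally constant positive integer. Let $\mathcal M$ be a real algebra of continuous functions $y\mapsto A(y)\in M_{d(y)}(\mathbf R)$ that contains $I$ and attains every matrix at each point. Call two points equivalent if the same members of $\mathcal M$ vanish at them. Then the continuous real functions that are constant on equivalence classes separate the classes. For every such function $\varphi$, the function $\varphi I$ lies in the uniform closure $\overline{\mathcal M}$.*

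**PROOF.** Let $Z$ be the set of continuous real $\varphi$ that are constant on classes and satisfy $\varphi I\in\overline{\mathcal M}$. This is a closed unital algebra. By Stone's theorem, it suffices to show that $Z$ separates classes.

If $y$ and $y'$ are equivalent, then $A(y)\mapsto A(y')$ is an isomorphism of real algebras. Hence $d(y)=d(y')$, and $A(y)=\lambda I$ implies $A(y')=\lambda I$. If they are inequivalent, the kernels of evaluation are distinct maximal two-sided ideals. By the Chinese remainder theorem, $A(y)$ and $A(y')$ can then be prescribed independently.

Put $Y^d=\{y:d(y)=d\}$. We show by descending induction on $d$ that $Z$ contains the indicator of $Y^d$ and separates each point of $Y^d$ from every inequivalent point.

By the induction hypothesis, $Z$ contains the indicator $\chi$ of $\{y:d(y)\le d\}$; for the largest $d$, we have $\chi=1$. By (B), for $A_1,\dots,A_m\in\mathcal M$,
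$$\chi\,p_d(A_1,\dots,A_m)=\varphi I,$$
where $\varphi\in Z$ vanishes outside $Y^d$. For $y\in Y^d$, we can choose the $A_i$ so that $\varphi(y)\neq0$. Given an inequivalent point $y'$, we can also require all $A_i(y')=0$, and then $\varphi(y')=0$.

By compactness, a finite sum $\psi$ of squares of such functions is bounded below by a positive number on $Y^d$ and vanishes elsewhere. The indicator of $Y^d$ is a uniform limit of polynomials in $\psi$, so it lies in $Z$. ∎

We now construct the space $Y$ to which Lemma 2 will be applied. For an ideal $C\ne V$, let $C^+$ be the intersection of all ideals strictly containing $C$. Call $C$ *irreducible* if $C^+\neq C$; then $C^+/C$ is a factor. By descending induction on dimension, every ideal is an intersection of irreducible ideals, the empty intersection being $V$.

Let $c$ be the least integer such that the irreducible ideals of codimension at most $c$ have zero intersection. Let $D$ be the intersection of those of codimension less than $c$. Then $D\ne0$. Choose finite families $\mathcal C_0$ and $\mathcal C_1$ of irreducible ideals, of codimension less than $c$ and equal to $c$ respectively, such that
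$$\bigcap\mathcal C_0=D,\qquad D\cap\bigcap\mathcal C_1=0 .$$
For $C\in\mathcal C_1$, the ideal $C^+$ is an intersection of irreducible ideals of codimension less than $c$, so $D\subseteq C^+$. We obtain embeddings
$$D\hookrightarrow\bigoplus_{C\in\mathcal C_1}C^+/C,\qquad V/D\hookrightarrow\bigoplus_{C\in\mathcal C_0}V/C, \tag{$*$}$$
which commute with the action of every $A(x)$.

For each $C\in\mathcal C_0$, choose a maximal chain of ideals from $C$ to $V$. Let $Y_0$ be the product of $X$ with the finite set of factors of these chains. Let $Y_1$ be the product of $X$ with $\{C^+/C:C\in\mathcal C_1\}$, and let $Y$ be the disjoint union of $Y_0$ and $Y_1$. (If $0$ and $V$ are the only ideals, then $D=V$ and $Y=Y_1=X$.)

For $y=(x,S)\in Y$, let $\pi_y(A)$ be the operator induced by $A(x)$ on $S$. Fix a basis in each factor. By Lemma 1, the functions $y\mapsto\pi_y(A)$, $A\in\mathcal A$, form an algebra to which Lemma 2 applies. Equivalence in $Y$ refers to this algebra.

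**LEMMA 3.** *The set $Y_1$ is a union of classes. If $(x_1,C_1^+/C_1)$ and $(x_2,C_2^+/C_2)$ are equivalent points of $Y_1$ and $g\in E$, then $g(x_1)\in C_1$ if and only if $g(x_2)\in C_2$.*

**PROOF.** For $y=(x,W/W')$, put
$$K_y=\{v\in V: B(x)(v,W)\subseteq W'\text{ for all }B\in\mathcal B\}.$$
This subspace contains $W'$. It does not contain $W$, by Lemma 1(ii). It is preserved by all $A(x)$, so it is an ideal by Lemma 1(i). The space
$$\{g\in E:g(x)\in K_y\}=\{g\in E:\pi_y(B(g,\cdot))=0\text{ for all }B\in\mathcal B\}$$
depends only on the class of $y$. Since $E(x)=V$, its codimension in $E$ equals the codimension of $K_y$ in $V$.

For $y\in Y_0$, this codimension is less than $c$, because $K_y\supseteq W'$. For $y=(x,C^+/C)\in Y_1$, the ideal $K_y$ contains $C$ but not $C^+$. Hence $K_y=C$, which has codimension $c$. Both assertions follow. ∎

**LEMMA 4.** *There is $P\in\mathcal A$ such that every $P(x)$ is a projection of $V$ onto $D$.*

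**PROOF.** By Lemmas 2 and 3, there is $A\in\mathcal A$ with $\|\pi_y(A)-I\|<1/4$ on $Y_1$ and $\|\pi_y(A)\|<1/4$ on $Y_0$, in operator norm. By $(*)$, the complex eigenvalues of $A(x)$ on $D$ lie in the disc $|\lambda-1|<1/4$, and those on $V/D$ lie in the disc $|\lambda|<1/4$.

We use the standard polynomial for lifting idempotents, $q(\lambda)=3\lambda^2-2\lambda^3$. It satisfies $|q(\lambda)|\le\frac78|\lambda|$ for $|\lambda|\le1/4$, and $q(1-\lambda)=1-q(\lambda)$. Its iterates $q_j$ therefore converge uniformly to $1$ on the first disc and to $0$ on the second.

The spectrum of $A$ in the Banach algebra $C(X,M_n(\mathbf C))$ is a compact subset of these two discs. By the holomorphic functional calculus, $q_j(A)$ converges uniformly to some $P\in\mathcal A$. Each $P(x)$ is the spectral projection of $A(x)$ for the first disc, and its range is $D$. ∎

**PROOF OF THEOREM 2.** *(a) implies (b).* We use induction on $\dim V$, the zero space being trivial. Let $h$ be continuous and pairwise in $E$.

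The image of $E$ in $C(X,V/D)$ is closed. Indeed, suppose that the images of $g_j\in E$ converge. Since $I-P(x)$ annihilates $D$, the functions $(I-P)g_j\in E$ converge, and they have the same images as the $g_j$. The image of $E$ is also invariant, and the factors of $V/D$ are factors of $V$. By induction, $h-g$ takes values in $D$ for some $g\in E$.

Replace $h$ by $h-g$. Then $h=Ph$ is pairwise in the closed space $E_1=PE=E\cap C(X,D)$.

For $g\in C(X,D)$, define a function on $Y_1$ by $\hat g(x,C^+/C)=g(x)\bmod C$. By $(*)$, the supremum norms of $g$ and $\hat g$ are equivalent, so $\hat E_1=\{\hat g:g\in E_1\}$ is closed. We have $\widehat{Ag}(y)=\pi_y(A)\hat g(y)$. By Lemmas 2 and 3, the space $\hat E_1$ is therefore stable under multiplication by continuous real functions on $Y_1$ that are constant on classes.

Let $Q\subseteq Y_1$ be a class. Fix $y_0\in Q$, and choose $g_Q\in E_1$ with $\hat g_Q(y_0)=\hat h(y_0)$. For any $y\in Q$, there is $g\in E_1$ with $\hat g=\hat h$ at both $y_0$ and $y$. Then $\hat g-\hat g_Q$ vanishes at $y_0$, and hence at $y$ by Lemma 3. Thus $\hat g_Q=\hat h$ on all of $Q$.

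By Lemma 2, the space of classes in $Y_1$ is compact Hausdorff, so the quotient map is closed. Given $\varepsilon>0$, the classes on which $|\hat h-\hat g_Q|<\varepsilon$ therefore form an open neighbourhood of $Q$. Take a finite partition of unity $\varphi_j$ subordinate to these neighbourhoods. Then $\sum_j\varphi_j\hat g_{Q_j}$ belongs to $\hat E_1$ and is within $\varepsilon$ of $\hat h$. Hence $h\in E_1$.

*(b) implies (a).* Suppose that $W/W'$ is affine or holomorphic, and let $X$ be the closed unit disc in $\mathbf C$. Let $E$ consist of those $g\in C(X,V)$ for which $g-g(0)$ takes values in $W$ and, modulo $W'$, is real linear in the first case and holomorphic in the open disc in the second. This space is closed and contains the constants. It is invariant by the definition of the maps $f_a$.

Take $w\in W\setminus W'$. The function $h(z)=|z|^2w$ is not in $E$. Given $z_1,z_2\in X$, choose a complex affine function $p$ with $p(z_j)=|z_j|^2$. Let $w'=0$ in the affine case, and let $w'\in W$ represent $J(w\bmod W')$ in the holomorphic case. Then $(\operatorname{Re}p)w+(\operatorname{Im}p)w'$ lies in $E$ and agrees with $h$ at $z_1$ and $z_2$. So (b) fails.

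*The last assertion.* Now $E(x)$ may be zero, and the smoothing in Lemma 1 breaks down at such points. We instead approximate a vector field directed towards $h$, and follow it by Euler steps.

Let $h$ be continuous and pairwise in $E$. Fix $\varepsilon>0$, put $\rho=\|h\|+2\varepsilon$, and consider the compact set
$$\Omega=\{(x,u)\in X\times V:\ \varepsilon\le|u-h(x)|\le\rho\}.$$
Let $\mathcal P$ be the space of continuous maps $\Phi:X\times V\to V$ such that $\Phi(\cdot,g(\cdot))\in E$ for all $g\in E$. It is invariant, and it contains $(x,u)\mapsto g(x)-u$ for every $g\in E$.

The values of $\mathcal P$ at $(x,u)\in\Omega$ form an invariant subspace of $V$ containing $E(x)$ and $u$. This subspace is nonzero, because $E(x)=0$ forces $h(x)=0$ and hence $u\ne0$. It therefore equals $V$. The function $H(x,u)=h(x)-u$ is pairwise in $\mathcal P$. Applying (b) to the closure of $\mathcal P|_\Omega$, we find $\Phi\in\mathcal P$ with $|\Phi-H|\le\varepsilon/2$ on $\Omega$.

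Choose $0<\eta<1$ so that $\eta|\Phi(x,u)|\le\varepsilon$ whenever $|u-h(x)|\le\rho$. Define members of $E$ by
$$g_0=0,\qquad g_{j+1}=g_j+\eta\,\Phi(\cdot,g_j).$$
Fix $x$ and put $e_j=|g_j(x)-h(x)|$. If $\varepsilon\le e_j\le\rho$, then
$$e_{j+1}\le(1-\eta)e_j+\eta\varepsilon/2\le e_j-\eta\varepsilon/2 .$$
If $e_j<\varepsilon$, then $e_{j+1}\le2\varepsilon$. By induction, $e_j\le\max(2\varepsilon,\ \rho-j\eta\varepsilon/2)$. Hence $\|g_j-h\|\le2\varepsilon$ for large $j$, and $h\in E$. ∎

The sufficiency statements of Theorem 2 also hold for $X=V^m$ with uniform convergence on compact sets. To see this, apply them to the closure of the restriction of $E$ to each ball. That closure is invariant and has the same spaces $E(x)$ and $E(x,y)$.

When $E$ is a linear semigroup, we always take $\mathcal F=E$.

**PROOF OF THEOREM 1.** Necessity is clear. Conversely, if $W$ is an ideal and $0\ne w\in W$, then $f(w)-f(0)\in W$ for all $f\in E$, so (1) gives $W=V$. Thus $V/0$ is the only factor, and it is real by (2) and (3). By (1), we have $E(x)=V$ for all $x$, and every continuous map is pairwise in $E$. Theorem 2 gives $E=C(V,V)$. ∎

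Affine maps cannot take arbitrary values at three collinear points, which gives the following statement.

**COROLLARY 1.** *For odd $n$, a linear semigroup equals $C(V,V)$ if and only if it interpolates arbitrary values at any three distinct points.*

## 3. DESCRIPTION OF PROPER SEMIGROUPS

**LEMMA 5.** *Let $E$ be an invariant space of functions with $E(x)=E(y)=V$. Then $W=\{w:(0,w)\in E(x,y)\}$ is an ideal. If $E$ contains the constants, then $E(x,y)=\{(a,b):b-a\in W\}$.*

**PROOF.** Let $a\in V^k$ and $w\in W^k$. Choose $b_i$ with $(b_i,a_i)\in E(x,y)$. Then also $(b_i,a_i+w_i)\in E(x,y)$. Applying $f\in\mathcal F$ to both tuples and subtracting gives $(0,f(a+w)-f(a))\in E(x,y)$. The second assertion holds because the constants supply all pairs $(a,a)$. ∎

Let $\mathcal R$ be any set of triples $(x,y,L)$ with $x,y\in V$ and $L\in\operatorname{End}V$. Put
$$E_{\mathcal R}=\{f\in C(V,V):\ f(y)=Lf(x)\text{ and }f\circ L=L\circ f\text{ for all }(x,y,L)\in\mathcal R\}.$$
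This is a linear semigroup, since $f(g(y))=f(Lg(x))=Lf(g(x))$.

**THEOREM 3.** *Let $E$ be a linear semigroup satisfying* (2) *and* (3)*, with no ideal and no invariant subspace different from $0$ and $V$. Then $E=E_{\mathcal R}$ for some $\mathcal R$.*

*For $n=1$, with no further hypothesis, the linear semigroups are exactly the spaces $E_{\mathcal R}$ and the space of all affine functions.*

**PROOF.** Let $\mathcal R$ consist of all triples whose two conditions hold for every $f\in E$. Then $E\subseteq E_{\mathcal R}$. By the last assertion of Theorem 2, it suffices to show that each $h\in E_{\mathcal R}$ is pairwise in $E$.

Each $E(x)$ is invariant, so it is $0$ or $V$. If $E(x)=0$, then $f(0)=0$ for all $f\in E$. Hence $(x,x,0)\in\mathcal R$ and $h(x)=0$. This settles every pair that contains such a point.

If $E(x)=E(y)=V$, the ideal in Lemma 5 is $V$ or $0$. In the first case, $E(x,y)=V\times V$. In the second, $E(x,y)$ is the graph of a linear map $L$. Since this graph is invariant, $L$ commutes with all $f\in E$. Thus $(x,y,L)\in\mathcal R$ and $h(y)=Lh(x)$.

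For $n=1$, it remains to consider proper subspaces of the affine functions. If $ax+b\in E$, then composition with $0$ gives $b\in E$. The possibilities are therefore $0$, $\mathbf R\cdot1$, and $\mathbf R\cdot\mathrm{id}$. They are defined by all triples of the form $(x,x,0)$, $(x,y,1)$, and $(1,y,y)$, respectively. ∎

If the hypotheses of the Gorban theorem are retained, the description is more explicit.

**THEOREM 4.** *Let $E$ be a linear semigroup containing $\mathrm{id}$ and the constants.*

(i) *If all factors are real, then $E$ consists of all continuous $h$ such that $h(a+W)\subseteq h(a)+W$ for every $a\in V$ and every ideal $W$.*

(ii) *If $0$ and $V$ are the only ideals, then $E$ is one of the following:*

- *$C(V,V)$;*
- *all holomorphic maps for some complex structure on $V$;*
- *all maps $x\mapsto Lx+b$ with $L$ linear over $\mathbf K$, for some structure of a vector space on $V$ over $\mathbf K=\mathbf R$, $\mathbf C$, or $\mathbf H$.*

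**PROOF.** (i) Since $\mathrm{id}\in E$, the ideal in Lemma 5 contains $y-x$. Every $h$ of the stated kind is therefore pairwise in $E$, and Theorem 2 applies. The reverse inclusion is the definition of an ideal.

(ii) If (2) and (3) hold, use (i). If all maps in $E$ are affine, their linear parts belong to $E$ and form an irreducible unital algebra, so (A) applies.

In the remaining case, all maps in $E$ are holomorphic for some $J$, and some are nonaffine. Differentiating $f(a+sg+th)$ in $s$ and $t$ shows that $f'(a)g$ and $f''(a)(g,h)$ belong to $E$ for $f,g,h\in E$ and $a\in V$. The algebra $\mathcal L$ of linear maps in $E$ thus contains every $f'(a)$. A subspace preserved by $\mathcal L$ is then an ideal, so $\mathcal L$ is irreducible. Its commutant contains $J$.

If the commutant were $\mathbf H$, it would contain a complex structure $J'$ with $JJ'=-J'J$. Each $B=f''(a)$ would satisfy
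$$JJ'B(u,v)=B(Ju,J'v)=J'JB(u,v),$$
and would vanish, which is impossible. By (A), the algebra $\mathcal L$ consists of all complex linear maps.

Choose $B=f''(a)$ and $u,v$ with $B(u,v)\neq0$. Consider the complex-valued functions $\alpha$ such that $\alpha w\in E$ for some nonzero $w\in V$, or equivalently, by the action of $\mathcal L$, for all $w$. They include the constants and the complex linear functionals. They form an algebra, because $B(\alpha u,\beta v)=\alpha\beta B(u,v)$. So $E$ contains all complex polynomial maps and, being closed, all entire maps. ∎

## 4. APPROXIMATION OF FUNCTIONS OF SEVERAL VECTOR VARIABLES

Let $\mathcal F$ be any set of operations on $V$, and let $m\ge1$. Denote by $\mathcal N_m$ the smallest invariant linear space of functions $V^m\to V$ that contains the constants and the $m$ projections. It consists of the functions computed by networks with signals in $V$, in which connections may skip layers. The activations and the admissible weight matrices are the members of $\mathcal F$.

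**THEOREM 5.** *The space $\mathcal N_m$ is dense in $C(V^m,V)$ if and only if $0$ and $V$ are the only ideals, some operation in $\mathcal F$ is nonaffine, and no complex structure on $V$ makes all operations in $\mathcal F$ holomorphic.*

**PROOF.** Preserving congruence modulo a fixed subspace, being affine, and being holomorphic for a fixed complex structure are properties that pass from $\mathcal F$ to the closure $E$ of $\mathcal N_m$. This proves necessity.

Conversely, under the three conditions, $V/0$ is the only factor and it is real. For $x\ne y$, some projection separates $x$ and $y$, so the ideal in Lemma 5 is nonzero. Hence $E(x,y)=V\times V$, and Theorem 2 applies. ∎

**COROLLARY 2.** *Let $V$ be the quaternions or the octonions. Let $\mathcal F$ consist of all left multiplications and one continuous activation $\sigma:V\to V$.*

*For the octonions, $\mathcal N_m$ is dense if and only if $\sigma$ is not real affine. For the quaternions, it is dense if and only if $\sigma$ is not real affine and is not holomorphic for any complex structure $x\mapsto xq$ with $q^2=-1$.*

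**PROOF.** Left multiplications take any nonzero vector to any other, so $0$ and $V$ are the only ideals. A linear map commutes with all left multiplications exactly when it has the form $x\mapsto xq$, where $(ax)q=a(xq)$ for all $a,x$. For the quaternions, this allows every $q$. For the octonions, it allows only real $q$, which give no complex structure. ∎

## 5. DISCUSSION

For $n=1$, Theorems 1, 5, and 2 contain Theorems 1, 2, and 3 of [3], respectively. In higher dimensions, nonlinearity alone is not sufficient, even when the constants and the identity are available. Theorem 5 shows that only two further obstacles then arise: a family of parallel affine subspaces preserved by all operations, and a common complex structure. Theorem 1 also dispenses with the constants and the identity, replacing them by a two-point condition that is necessary.

The results require no smoothness or growth assumptions on the operations. They are qualitative, and give no bound on the width or depth of a network.

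One case remains undecided. If $V$ has invariant subspaces other than $0$ and $V$, the dimension of $E(x)$ may take several nonzero values. For every closed invariant space to be determined by pairs, Theorem 2 shows that the restriction of $\mathcal F$ to each invariant subspace of $V$ must have only real factors. I do not know whether this condition is also sufficient. The question does not affect the density criteria, since a dense space has $E(x)=V$ at every point.
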